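# Global Algorithmic Regularization in Lifted Matrix Sensing: What Gradient Descent Minimizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor lifting can turn spurious solutions of matrix sensing into saddle points, and gradient descent (GD) on the lifted problem is known to approach a rank-1 tensor in its first phase. We study where it goes afterwards. For every sensing operator, after padding by one coordinate and rescaling, plain GD from a small random tensor solves nuclear norm minimization *under a rank constraint*. The lifting order and the number of iterations are polynomial in the dimensions and the inverse accuracy. No restricted isometry, commutativity or uniqueness is assumed. For the unmodified lifted loss with positive semidefinite sensing matrices, we describe the high-order trajectory under vanishing noise. It follows the global solutions of a family of problems defined by complex interpolation of norms, from the spectral estimator to the global least-squares optimum. This gives the exponential rate of the fitting time and an implicit regularizer that can differ from the nuclear norm.

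## 1 Introduction

The matrix sensing problem is

$$
\text{find } M\in\mathbb R^{n\times n}\quad\text{s.t.}\quad \mathcal A(M)=b,\quad M\succeq0,\quad \operatorname{rank}M\le k, \tag{1}
$$

where $\mathcal A(M)=(\langle A_i,M\rangle)_{i=1}^m$ and the $A_i$ are symmetric. It includes phase retrieval, matrix completion and the training of networks with quadratic activations.

The usual method runs GD on $|\mathcal A(XX^\top)-b|^2$. This loss can have spurious local minima once the restricted isometry (RIP) constant is large. When there are many solutions, it is also unclear which one GD selects. Gunasekar et al. [4] conjectured that small initialization selects the least nuclear norm when $X$ is square. They proved this for commuting measurements, but it fails in general [5].

Ma, Molybog, Lavaei and Sojoudi [2] replace $X$ by an order-$l$ tensor and fit $b^{\otimes l}$ using $\mathcal A^{\otimes l}$. Certain spurious solutions then become strict saddles. Ma, Lavaei and Sojoudi [1] extend this lift to any search rank and show that small initialization drives GD towards a rank-1 tensor. Their trajectory analysis covers the initial phase, in which the dynamics are essentially linear. It leaves open the question behind the framework: *does GD on the lifted problem reach a global solution, and which one?*

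We answer this in two regimes. The lifted dimension in our results is exponential in $n$, as one should expect for a class containing NP-hard problems. Our subject is the behavior of the algorithm, and we make no claim of polynomial running time.

### 1.1 Related Works

**Over-parametrization in matrix sensing.** Increasing the search rank removes spurious minima under conditioning assumptions [8], and recent work goes beyond RIP [9]. For tensor lifts, [1, 2] give escape directions at exactly or nearly rank-1 critical points far from the ground truth. Shen et al. [3] simulate such escapes in matrix space and obtain a decrease of the loss. These three papers do not identify the final output of GD.

**Implicit regularization.** Under RIP, small initialization recovers the ground truth [6, 7]. For squared parametrizations of vectors or densities, gradient flow is entropic mirror descent [10, 11]. Matrix mirror descent selects the least nuclear norm when there is no rank constraint [12]. Our proof of Theorem 1 adapts the entropy argument of this literature to non-commuting operators.

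**Symmetric tensor powers.** Quantum de Finetti theorems [13] underlie convex hierarchies for polynomial and rank-constrained optimization [14, 15]. We use one for rounding. Our commutator estimate follows a standard argument for quantum spin systems [16, proof of Theorem 6.2.4]. Finski [17] compares norms on symmetric powers up to subexponential factors, and Lemmas 3 and 4 are in that spirit.

### 1.2 Main Contributions

1. For every sensing operator, plain GD on the lift of a rescaled instance finds the least nuclear norm solution of (1), with polynomial bounds on the order and the iteration count (Theorem 1).
2. For the unmodified lift with semidefinite measurements, slightly perturbed gradient flow follows a path of global optimizers to the least-squares optimum (Theorem 2). The data need not be consistent.
3. We identify the regularizer that this flow minimizes when it first fits the data, and show that it also determines the fitting time (Theorem 3).

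## 2 Preliminaries

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms. Inner products on complex spaces are Hermitian. Fix a search rank $r$ and put $d=nr$. An $n\times n$ matrix $A$ acts on $\mathbb C^d$ as $I_r\otimes A$. The space $\mathrm S^l$ of symmetric order-$l$ tensors has dimension $N=\binom{d+l-1}{l}\le(l+1)^{d-1}$.

**Definition 1 (Lifted problem [1]).** For $\mathbf i\in[m]^l$, let $A_{\mathbf i}=A_{i_1}\otimes\dots\otimes A_{i_l}$ and $Q(w)_{\mathbf i}=\langle w,A_{\mathbf i}w\rangle$. The lifted loss is

$$
h(w)=|Q(w)-b^{\otimes l}|^2,\qquad w\in \mathrm S^l(\mathbb R^d). \tag{2}
$$

The gradient at a symmetric tensor is symmetric, so GD needs no projection.

For $x=\operatorname{vec}X\in\mathbb C^d$, put $M(x)=\operatorname{Re}(XX^{\mathsf H})$. Then $Q(x^{\otimes l})=\mathcal A(M(x))^{\otimes l}$, and $M(x)$ ranges over the real positive semidefinite matrices of rank at most $2r$. Complex vectors matter because $\operatorname{Re}(x^{\otimes l})$ is a real tensor. We therefore take $k=2r$ in (1). For Theorem 1, an odd rank bound reduces to an even one by replacing $M$ with $M\oplus1$, enforced by $n+1$ extra measurements.

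**Lemma 1 ([13, Theorem II.2, its proof, and Corollary II.3]).** *For a unit tensor $w\in\mathrm S^l(\mathbb C^d)$, the function $N|\langle x^{\otimes l},w\rangle|^2$ is a probability density with respect to the uniform distribution on the unit sphere of $\mathbb C^d$. If $x$ has this density and $X$ is an operator on $q$ modes, then*

$$
\big|\mathbb E\langle x^{\otimes q},Xx^{\otimes q}\rangle-\langle w,(X\otimes I)w\rangle\big|\le 4dq\|X\|/l .
$$

## 3 Implicit Bias of Gradient Descent for Arbitrary Sensing Operators

### 3.1 The Rescaled Instance and the Main Theorem

Suppose (1) is feasible, and consider

$$
\tau^*=\min\{\operatorname{tr}M:\ \mathcal A(M)=b,\ M\succeq0,\ \operatorname{rank}M\le2r\}. \tag{3}
$$

Given any upper bound on $\tau^*$, we can scale the data so that $\tau^*\le1$ and $\sum_i(\|A_i\|+|b_i|)^2\le1$. Add one coordinate, so that $d=(n+1)r$ in this section. With $\Pi=I_n\oplus0$, define

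$$
\tilde A_0=I-\frac{\epsilon}{l}\Pi,\qquad B_i=(A_i\oplus0)-b_i\tilde A_0,\qquad \tilde A_i=\frac{B_i}{\sqrt l},\qquad \tilde b=(1,0,\dots,0). \tag{4}
$$

A matrix $\tilde M$ fits these measurements exactly when $\langle\tilde A_0,\tilde M\rangle=1$ and its upper-left block $M$ satisfies $\mathcal A(M)=b$. In that case $\operatorname{tr}\tilde M=1+(\epsilon/l)\operatorname{tr}M$. Every solution of (1) with trace at most 1 extends to such a matrix of rank at most $2r$, by appending a row to $X$. The measurements therefore express no preference among these solutions.

**Theorem 1.** *There are universal constants $C,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, put*

$$
L=\epsilon^{-2}d\log(l+1),\qquad T=\lceil m\epsilon^{-4}L\rceil,
$$

*and suppose $l\ge T^4$. Let $h$ be the lifted loss of (4). Draw $w_0$ uniformly from the sphere of radius $e^{-L/2}$ in $\mathrm S^l(\mathbb R^d)$, and run*

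$$
w_{j+1}=w_j-\eta\nabla h(w_j),\qquad\eta=1/T.
$$

*Choose $j$ uniformly from $\{0,\dots,T^2-1\}$, sample $x$ from $w_j/|w_j|$ as in Lemma 1, and let $\hat M$ be the upper-left $n\times n$ block of $M(x)$. Then $\hat M\succeq0$, $\operatorname{rank}\hat M\le2r$, and*

$$
\mathbb E|\mathcal A(\hat M)-b|^2\le C\epsilon,\qquad \mathbb E\operatorname{tr}\hat M\le\tau^*+C\epsilon .
$$

Up to logarithmic factors, order $(md/\epsilon^6)^4$ suffices.

As $\epsilon\to0$, the output converges in probability to the set of global minimizers of (3). Indeed, $\hat M$ lies in a compact set, and every limiting law is supported on feasible points and has mean trace at most $\tau^*$. In particular, if (1) has a unique solution, GD recovers it whatever the RIP constant.

### 3.2 Main Ideas and Proof Sketch

A GD step multiplies $w_j$ by $I+4\eta R_j$ for a symmetric operator $R_j$. Under the scaling (4), these operators commute up to errors of order $1/l$, even if the $A_i$ are far from commuting. The proof, in Appendix A, has three steps.

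1. The part of $w_j$ near an optimal solution grows at a rate given by one entry of the residual. The iterates are bounded, so the accumulated value of that entry is bounded.
2. No part of $w_j$ grows faster than the accumulated operator permits. Together with Step 1, this bounds the average of $|w_j|^2$ by nearly the squared norm of the lifted optimal solution.
3. Small loss and small norm give feasibility and small trace after rounding.

## 4 The Trajectory on the Unmodified Lifted Loss

We now fix an instance, use (2) as it stands, and let $l\to\infty$. Assume

$$
A_i\succeq0\ \text{ for all } i,\qquad U:=\sum_ib_iA_i\succ0 .
$$

This covers phase retrieval and quadratic networks with spanning inputs and positive labels. Problem (1) need not be feasible.

### 4.1 A Primer on Complex Interpolation

Consider the following norms on $\mathbb C^d$:

$$
\|x\|_0=\Big(\sum_i|A_i^{1/2}x|^4\Big)^{1/4}=|\mathcal A(M(x))|^{1/2},\qquad \|x\|_1=|x|,\qquad |x|_U=\langle x,Ux\rangle^{1/2}.
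$$

**Definition 2 (Calderón's norm).** Call $F$ admissible if it is a bounded continuous map from the strip $0\le\operatorname{Re}\zeta\le1$ to $\mathbb C^d$ that is holomorphic inside. For $0<\theta<1$, set

$$
\|x\|_\theta=\inf_{F(\theta)=x}\ \max_{j=0,1}\ \sup_{t\in\mathbb R}\|F(j+it)\|_j .
$$

We use three standard facts [18, Chapter 4].

- **(I1)** The dual of $\|\cdot\|_\theta$ is obtained by interpolating the dual norms.
- **(I2)** By reiteration, $\log\|x\|_\theta$ is convex in $\theta$. So is the logarithm of the norm of a linear map from $(\mathbb C^d,\|\cdot\|_\theta)$ to a fixed normed space. Both are Lipschitz in $\theta$, since the endpoint norms are equivalent.
- **(I3)** Harmonic measure at $\theta$ gives mass $1-\theta$ to the left edge of the strip and $\theta$ to the right edge. If $\mathbb E_0,\mathbb E_1$ are the conditional means on these edges, then $\|F(\theta)\|_\theta\le(\mathbb E_0\|F\|_0)^{1-\theta}(\mathbb E_1\|F\|_1)^\theta$.

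**Definition 3 (Interpolated problems).** For $\theta\in[0,1]$, let

$$
\psi(\theta)=\max_{|x|_U=1}\log\|x\|_\theta^{-2},
$$

and let $\mathcal X_\theta$ be the set of maximizers.

The set $\mathcal X_1$ consists of top eigenvectors of $U$, the directions found in [1]. At the other end,

$$
\min_{c\ge0}|\mathcal A(cM(x))-b|^2=|b|^2-|x|_U^4/\|x\|_0^4 .
$$

Hence the matrices $e^{2\psi(0)}M(x)$ with $x\in\mathcal X_0$ are exactly the global least-squares minimizers among positive semidefinite matrices of rank at most $2r$.

By (I2), $\psi$ is convex. With $\psi'$ its right derivative, define

$$
\gamma_\theta=\psi(\theta)-\theta\psi'(\theta),\qquad u_\theta=-\psi(\theta)-(1-\theta)\psi'(\theta).
$$

The tangent to $\psi$ at $\theta$ takes the value $\gamma_\theta$ at 0 and $-u_\theta$ at 1.

### 4.2 Gradient Flow Follows the Interpolation Path

Let $g(w)=h(0)-h(w)$ be the progress made at $w$, and write

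$$
s(w)=\langle w,U^{\otimes l}w\rangle,\qquad a(w)=|Q(w)|,\qquad\text{so that}\quad g=2s-a^2 .
$$

We study gradient flow with noise whose variance is a vanishing fraction of the progress:

$$
dw_t=-\nabla h(w_t)\,dt+\sigma\sqrt{2g(w_t)}\,dW_t,\qquad \sigma^2\le l^{-d-1},\quad \log(1/\sigma)=o(l). \tag{5}
$$

Here $W$ is Brownian motion on $\mathrm S^l(\mathbb R^d)$, and the process is stopped if $g$ reaches 0. For example, $\sigma=e^{-\sqrt l}$ is allowed. The start is any symmetric tensor of norm $e^{-cl}$, where $c$ is a sufficiently large constant depending on the instance. It may have rank 1, as in [1].

A *read-out* of $w$ is any $\hat x\in\mathbb C^d$ with

$$
|\hat x|_U=1,\qquad |\langle\hat x^{\otimes l},U^{\otimes l}w\rangle|^2\ge s(w)/N.
$$

By Lemma 1 applied to $(U^{1/2})^{\otimes l}w$, the best rank-1 approximation in the $U$-inner product supplies one.

**Theorem 2.** *Fix $\theta\in[0,1)$ and $\delta>0$, and let $t=e^{l(u_\theta+\delta)}$. With probability tending to 1,*

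$$
\gamma_\theta-o(1)\le\frac{\log g(w_t)}{2l}\le\gamma_\theta+\frac{\theta\delta}{1-\theta}+o(1),
$$

*and every read-out of $w_t$ satisfies*

$$
\operatorname{dist}(\hat x,\mathcal X_\theta)\le\omega(\theta\delta)+o(1).
$$

*The function $\omega$ depends only on the instance and $\theta$, and $\omega(\kappa)\to\omega(0)=0$ as $\kappa\to0$.*

Time advances as $\theta$ decreases. As $\theta\to1$, the exponent $u_\theta$ tends to $-\log\lambda_{\max}(U)$, which is the time scale of [1]. Taking $\theta=0$ shows that the read-out is asymptotically a global least-squares solution at every time $e^{lu}$ with $u>u_0$.

The same path appears without noise if weight decay takes the place of time.

**Proposition 1.** *Theorem 2 and Theorem 3(b) below hold deterministically with $w_t$ replaced by any second-order critical point of $h(w)+2|w|^2/t$ on $\mathrm S^l(\mathbb R^d)$.*

The proofs are in Appendix B. The three-lines theorem limits the progress that a tensor of given norm can achieve. We construct a tensor attaining this limit, and show that it is a direction of negative curvature whenever the flow falls far behind.

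## 5 The Implicit Regularizer of the Unmodified Lift

**Definition 4.** For $x\ne0$, let

$$
\rho(x)=\|x\|_0^2\,\exp\Big(\frac{d}{d\theta}\Big|_{\theta=0^+}\log\|x\|_\theta^2\Big).
$$

This function depends on the sensing matrices but not on $b$.

**Theorem 3.** *The function $\rho$ attains a minimum $\rho_{\min}$ on $\mathcal X_0$, and the following hold.*

**(a) Fitting time.** *We have $u_0=\log\rho_{\min}$. For each $\delta\in(0,1)$ there is $\kappa>0$ such that, with probability tending to 1, $g(w_t)\le e^{2l(\psi(0)-\kappa)}$ for all $t\le(\rho_{\min}e^{-\delta})^l$.*

**(b) Selection.** *For each $\epsilon>0$ and all sufficiently small fixed $\delta>0$, with probability tending to 1, every read-out at time $t=(\rho_{\min}e^{\delta})^l$ is within $\epsilon$ of $\operatorname{argmin}_{\mathcal X_0}\rho$.*

**(c) Explicit bounds.** *For $x\in\mathcal X_0$,*

$$
\exp\big(-\langle U\log U,M(x)\rangle\big)\le\rho(x)\le\operatorname{tr}M(x).
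$$

*The lower bound is an equality if $U$ commutes with every $A_i$.*

The bounds in (c) are a weighted geometric mean and the corresponding arithmetic mean of the eigenvalues of $U^{-1}$. They can select different solutions. Take

$$
A_1=\operatorname{diag}(1,0,\tfrac18),\qquad A_2=\operatorname{diag}(0,\tfrac19,\tfrac18),\qquad b=(1,1).
$$

The solutions have diagonal $(1-\tau,\,9(1-\tau),\,8\tau)$ with $\tau\in[0,1]$. Their nuclear norm $10-2\tau$ is least at $\tau=1$. On $\mathcal X_0$ we have $\rho=3^{1-\tau}4^\tau$, so the lifted flow selects $\tau=0$.

## 6 Conclusion

Algorithmic regularization in tensor space extends to global optimality. After a rescaling, plain GD minimizes the nuclear norm under a rank constraint for every sensing operator. For the unmodified lift with semidefinite measurements, complex interpolation governs the trajectory and its bias. The latter result uses vanishing noise or weight decay. Whether plain gradient flow from a generic start follows the same path remains open.

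## A Additional Details for Arbitrary Sensing Operators

All constants in this appendix are universal. Say that an operator on $(\mathbb C^d)^{\otimes l}$ has *weight $K$* if it can be written as $\sum_{J\subseteq[l]}X_J$, where $X_J$ acts only on the modes in $J$ and $\|X_J\|\le K(2/l)^{|J|}$. Such an operator has norm at most $e^2K$.

**Lemma 2.** *There are $c,C>0$ such that, if $X$ has weight $K$ and $\Omega$ has weight $K'\le cl$, then $\|e^{-\Omega}Xe^\Omega-X\|\le CKK'/l$.*

*Proof.* Expand the $q$-fold commutator $\operatorname{ad}_\Omega^qX$ into terms $[\Omega_{J_q},\dots[\Omega_{J_1},X_{J_0}]\dots]$. A term vanishes unless each $J_i$ with $i\ge1$ meets the union of its predecessors.

Fix the sizes $k_i=|J_i|$ and let $S=\sum_ik_i$. The norms $\|X_{J_0}\|$ sum to at most $K2^{k_0}/k_0!$. Given the preceding sets, the norms of the eligible $\Omega_{J_i}$ sum to at most $SK'2^{k_i}/(l(k_i-1)!)$. Using $S^q\le q!\,e^S$ and summing over the sizes gives

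$$
\|\operatorname{ad}_\Omega^qX\|\le q!\,Ke^{2e}\big(4e^{2e+1}K'/l\big)^q .
$$

The series $\sum_{q\ge1}(-1)^q\operatorname{ad}_\Omega^qX/q!$ is therefore bounded by a geometric series. ∎

### Proof of Theorem 1

Define

$$
\Delta_j=\tilde b^{\otimes l}-Q(w_j),\qquad h_j=|\Delta_j|^2,\qquad R_j=\sum_{\mathbf i}(\Delta_j)_{\mathbf i}\tilde A_{\mathbf i},
$$

so that $w_{j+1}=(I+4\eta R_j)w_j$. For $j\le T^2$, put

$$
Y_j=8\eta\sum_{i<j}\Delta_i,\qquad y_j=\langle\tilde b^{\otimes l},Y_j\rangle,\qquad \Omega_j=4\eta\sum_{i<j}R_i .
$$

**Step 0: boundedness.** Since $\sum_i\|B_i\|^2\le1$, we have

$$
\sum_{\mathbf i}\|\tilde A_{\mathbf i}\|^2\le(1+1/l)^l\le e,\qquad (1-\epsilon)I\preceq\tilde A_0^{\otimes l}\preceq I .
$$

Thus $h(w)\le1$ implies $|w|\le2$, and the first two derivatives of $h$ are $O(1)$ on $|w|\le3$. Also

$$
h_0\le1-2(1-\epsilon)|w_0|^2+e|w_0|^4\le1.
$$

For small $\epsilon_0$, the descent lemma gives $h_j\le1$ and $|w_j|\le2$ for all $j$.

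Write $R_j=\tilde A_0^{\otimes l}-\sum_{\mathbf i}Q(w_j)_{\mathbf i}\tilde A_{\mathbf i}$ and expand each factor $\tilde A_0=I-(\epsilon/l)\Pi$. Since $|Q(w_j)_{\mathbf i}|\le4\|\tilde A_{\mathbf i}\|$, the terms supported on $J$ have total norm at most

$$
(\epsilon/l)^{|J|}+4\Big(\big(\epsilon+\textstyle\sum_i\|B_i\|^2\big)/l\Big)^{|J|}.
$$

So $R_j$ has weight 5 and $\Omega_j$ has weight $20T$. In particular, each GD step is invertible and $w_j\ne0$.

**Step 1: growth near an optimal solution.** Choose $z\in\mathbb C^d$ such that $M(z)$ fits (4) and extends a minimizer of (3). Put $\hat z=z/|z|$ and

$$
\mu=|z|^{2l}=(1+\epsilon\tau^*/l)^l\le1+\epsilon\tau^*+\epsilon^2 .
$$

Then $Q(\hat z^{\otimes l})=\tilde b^{\otimes l}/\mu$. Let

$$
\chi=\log\big(|w_0|^2/|\langle\hat z^{\otimes l},w_0\rangle|^2\big)\ge0.
$$

The real or imaginary part of $\hat z^{\otimes l}$ has norm at least $1/\sqrt2$. Writing $w_0$ as a normalized Gaussian vector therefore gives

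$$
\mathbb E(1+\chi)\le\log N+C\le C\epsilon^2L. \tag{6}
$$

Let $H$ be the average over the $l$ modes of the projection $I-\hat z\hat z^{\mathsf H}$. Define the symmetric tensors $v_j=e^{-T^3H}w_j$ and $\hat v_j=v_j/|v_j|$. The operator $T^3H$ has weight $T^3$, and $l\ge T^4$. Lemma 2 gives

$$
v_{j+1}=\big(I+4\eta R_j+O(T^{-2})\big)v_j .
$$

Consequently,

$$
\log|v_{j+1}|^2-\log|v_j|^2=8\eta\langle\hat v_j,R_j\hat v_j\rangle+O(T^{-2}). \tag{7}
$$

Since $H\hat z^{\otimes l}=0$, we have $|v_0|^2\ge e^{-L-\chi}$. Each step changes $\log|v_j|$ and $\log|w_j|$ by $O(\eta)$. By Jensen's inequality,

$$
2T^3\langle\hat v_j,H\hat v_j\rangle\le\log\langle\hat v_j,e^{2T^3H}\hat v_j\rangle=\log\frac{|w_j|^2}{|v_j|^2}\le\chi+CT .
$$

Let $P_J$ project every mode in $J$ onto $\hat z$. By symmetry, $|(I-P_J)\hat v_j|^2\le|J|\langle\hat v_j,H\hat v_j\rangle$. For an operator $X_J$ on these modes, the operator $X'=X_J-\langle\hat z^{\otimes l},X_J\hat z^{\otimes l}\rangle I$ satisfies $P_JX'P_J=0$. Hence

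$$
|\langle\hat v_j,X'\hat v_j\rangle|\le4\|X_J\|\,|(I-P_J)\hat v_j|.
$$

Summing over the pieces of $R_j$ yields

$$
\langle\hat v_j,R_j\hat v_j\rangle\ge\frac{\langle\tilde b^{\otimes l},\Delta_j\rangle}{\mu}-C\sqrt{\frac{\chi+T}{T^3}} .
$$

Sum (7) over at most $T^2$ steps and use $|v_j|\le2$. This gives

$$
y_j\le\mu L+C(1+\chi)\qquad(j\le T^2). \tag{8}
$$

Next, $\langle w_j,R_jw_j\rangle=\langle\tilde b^{\otimes l},\Delta_j\rangle-h_j$. Summing the increments of $|w_j|^2$ shows that $8\eta\sum_{j<T^2}h_j=y_{T^2}+O(1)$. For the random index $j$, (6) and (8) now imply

$$
\mathbb Eh_j\le CL/T\le C\epsilon^4/m. \tag{9}
$$

**Step 2: the norm of the iterates.** For $t\in[0,1]$, let $G(t)=e^{-t\Omega_{j+1}}e^{t\Omega_j}$. Then

$$
G'(t)=-4\eta\,G(t)\,e^{-t\Omega_j}R_je^{t\Omega_j}.
$$

By Lemma 2, $e^{-t\Omega_j}R_je^{t\Omega_j}=R_j+O(T/l)$. Thus $G(1)=I-4\eta R_j+O(T^{-2})$, and

$$
e^{-\Omega_{j+1}}(I+4\eta R_j)e^{\Omega_j}=G(1)\big(I+4\eta e^{-\Omega_j}R_je^{\Omega_j}\big)=I+O(T^{-2}).
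$$

Multiplying these operators gives $|e^{-\Omega_j}w_j|^2\le Ce^{-L}$. By Jensen's inequality, the left side is at least $|w_j|^2\exp(-2\langle w_j,\Omega_jw_j\rangle/|w_j|^2)$. Taking logarithms and using $|w_j|\le2$, we obtain

$$
L|w_j|^2-C\le2\langle w_j,\Omega_jw_j\rangle=\langle Q(w_j),Y_j\rangle=y_j-\langle\Delta_j,Y_j\rangle .
$$

Since $Y_0=0$ and

$$
|Y_{j+1}|^2-|Y_j|^2=16\eta\langle\Delta_j,Y_j\rangle+64\eta^2h_j,
$$

the average of $\langle\Delta_j,Y_j\rangle$ over $j<T^2$ is at least $-4\eta$. With (6) and (8), this proves

$$
\mathbb E|w_j|^2\le1+\epsilon\tau^*+C\epsilon^2. \tag{10}
$$

**Step 3: rounding.** Write $w=w_j$. The all-zero entry of the residual gives

$$
|\langle w,\tilde A_0^{\otimes l}w\rangle-1|\le\sqrt{h_j},\qquad\text{so}\qquad \big||w|^2-1\big|\le\sqrt{h_j}+4\epsilon .
$$

Normalizing $w$ therefore changes any quadratic form of norm at most 1 by $O(\epsilon)$ in expectation. The errors in Lemma 1 for $q\le2$ are also $O(\epsilon)$.

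Let $\bar\Pi$ be the average of $\Pi$ over the modes. Since $\tilde A_0^{\otimes l}\preceq e^{-\epsilon\bar\Pi}\preceq(1+\epsilon^2)I-\epsilon\bar\Pi$,

$$
\epsilon\langle w,\bar\Pi w\rangle\le|w|^2-1+\sqrt{h_j}+4\epsilon^2 .
$$

Now (9), (10) and Lemma 1 give $\mathbb E\operatorname{tr}\hat M\le\tau^*+C\epsilon$.

Finally, let $X=\sum_iB_i\otimes B_i$, which has norm at most 1. For $i\ge1$, the entry $Q(w)_{(i,i,0,\dots,0)}$ has target zero and occurs $\binom l2$ times in the residual. By Cauchy–Schwarz,

$$
\big\langle w,(X\otimes\tilde A_0^{\otimes(l-2)})w\big\rangle=l\sum_{i=1}^mQ(w)_{(i,i,0,\dots,0)}\le2\sqrt{mh_j}.
$$

Replacing $\tilde A_0^{\otimes(l-2)}$ by $I$ costs at most $4\epsilon$. By (9) and Lemma 1, $\mathbb E\sum_i\langle x,B_ix\rangle^2\le C\epsilon$. Since

$$
\langle x,B_ix\rangle=\langle A_i,\hat M\rangle-b_i+O(|b_i|\epsilon/l),
$$

the bound on $\mathbb E|\mathcal A(\hat M)-b|^2$ follows. ∎

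## B Additional Details for the Unmodified Lifted Loss

Constants now depend on the instance and the fixed parameters, but not on $l$. We have

$$
\lambda_{\min}(U)^l|w|^2\le s(w)\le|b|^la(w)\le e^{O(l)}|w|^2 .
$$

Thus $\{g\ge0\}$ has radius $e^{O(l)}$ and volume at most $e^{O(Nl)}$. On its unit neighborhood, $g$ and its first two derivatives are at most $e^{O(l)}$. We take $c$ large enough that $g(w_0)\ge s(w_0)\ge e^{-O(l)}$ and that $2c\ge3-u_\theta-2\gamma_\theta$ for all $\theta\in[0,1)$.

### B.1 The Best Progress at a Given Norm

For $|y|_U=1$ and $w\neq0$, define

$$
V_\theta(y)=\max_{x\ne0}\frac{|\langle y,Ux\rangle|^2}{\|x\|_\theta^2},\qquad
\ell_w(\theta)=\frac1l\Big[(1-\theta)\log\frac{s(w)}{a(w)}+\theta\log\frac{s(w)}{|w|^2}\Big].
$$

By Cauchy–Schwarz, $\log V_\theta(y)\le\psi(\theta)$, with equality exactly on $\mathcal X_\theta$.

**Lemma 3.** *For every $\theta\in[0,1]$ and every read-out $\hat x$ of $w$,*

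$$
\ell_w(\theta)\le\log V_\theta(\hat x)+(\log N)/l.
$$

*Proof.* Let $\xi$ be a linear functional whose dual $\|\cdot\|_0$-norm is 1. By Hahn–Banach, $\xi(x)=\sum_i\langle q_i,A_i^{1/2}x\rangle$ with $\sum_i|q_i|^{4/3}=1$. Hölder's inequality gives

$$
|\xi^{\otimes l}(w)|\le\sum_{\mathbf i}|q_{i_1}|\cdots|q_{i_l}|\,Q(w)_{\mathbf i}^{1/2}\le a(w)^{1/2}.
$$

If instead $\xi$ has Euclidean norm 1, then $|\xi^{\otimes l}(w)|\le|w|$.

The functional $\langle\hat x,U\,\cdot\,\rangle$ has dual $\theta$-norm $V_\theta(\hat x)^{1/2}$. Apply the three-lines theorem to $\xi(\zeta)^{\otimes l}(w)$, where $\xi(\zeta)$ is an admissible family passing through this functional at $\theta$. By (I1),

$$
s(w)/N\le|\langle\hat x^{\otimes l},U^{\otimes l}w\rangle|^2\le V_\theta(\hat x)^l\,a(w)^{1-\theta}|w|^{2\theta}.
$$

Taking logarithms proves the lemma. ∎

If $g(w)>0$, then $g=2s-a^2\le\min(s^2/a^2,2s)$. Lemma 3 therefore implies

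$$
(1-\theta)\frac{\log g(w)}{2l}+\frac\theta l\log\frac{g(w)}{|w|^2}\le\log V_\theta(\hat x)+o(1)\le\psi(\theta)+o(1). \tag{11}
$$

**Lemma 4.** *For each $\theta\in[0,1)$, there are real unit symmetric tensors $v=v_l$ with*

$$
s(v)=e^{-l(u_\theta+o(1))},\qquad s(v)/a(v)=e^{l(\gamma_\theta+o(1))}.
$$

*Proof.* The function $\sqrt a$ is a norm on $\mathrm S^l(\mathbb C^d)$. John's theorem gives a positive operator $G$ with $|Gw|^2\le a(w)\le N|Gw|^2$. Its spectrum lies in $[e^{-O(l)},e^{O(l)}]$.

Let $\vartheta=\theta+l^{-1/2}$ and $x\in\mathcal X_\vartheta$. Applying the three-lines theorem to $G^{1-\zeta}F(\zeta)^{\otimes l}$, for admissible $F$ with $F(\vartheta)=x$, gives

$$
|G^{1-\vartheta}x^{\otimes l}|^2\le\|x\|_\vartheta^{2l}=e^{-l\psi(\vartheta)}.
$$

Split $x^{\otimes l}$ into its components in the $O(l)$ dyadic spectral bands of $G$. Since $s(x^{\otimes l})=1$, some component $v$ has $s(v)\ge1/O(l^2)$. It also satisfies

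$$
a(v)^{1-\vartheta}|v|^{2\vartheta}\le4N|G^{1-\vartheta}v|^2\le4Ne^{-l\psi(\vartheta)}.
$$

We have $Q(v)=Q(\operatorname{Re}v)+Q(\operatorname{Im}v)$, with nonnegative entries. Passing to the real or imaginary part thus retains half of $s(v)$ without increasing $a(v)$ or $|v|$. After normalization, $\ell_v(\vartheta)\ge\psi(\vartheta)-O((\log l)/l)$.

By Lemma 3, the affine function $\ell_v$ lies below $\psi+O((\log l)/l)$. Comparing at $\theta$, $\vartheta$ and $\theta+2l^{-1/2}$ shows that its slope tends to the right derivative $\psi'(\theta)$. Hence $\ell_v$ converges to the tangent at $\theta$. Evaluating at 0 and 1 gives the claim. ∎

For real $v$ and $w$, semidefiniteness gives $\langle w,A_{\mathbf i}v\rangle^2\le Q(w)_{\mathbf i}Q(v)_{\mathbf i}$. Differentiating $g$, we obtain

$$
\partial_v^2g(w)\ge4s(v)-12a(v)a(w),\qquad \langle w,\nabla g(w)\rangle=2g(w)-2a(w)^2. \tag{12}
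$$

### B.2 Estimates Along the Flow

Put $p=\sigma^{-2}$, so that $Nl=o(p)$ and $p=e^{o(l)}$. Time integrals below are taken along the trajectory.

**Lemma 5.** *Fix $C>0$. Each of the following holds with probability tending to 1.*

1. *For all $t\le e^{Cl}$, $\ g(w_t)\ge\frac14\max_{t'\le t}g(w_{t'})$.*
2. *For all $t\le e^{Cl}$, $\ |w_t|^2+4\int_0^ta^2\le12l^2\big(|w_0|^2+\int_0^tg\big)$.*
3. *For a given real unit tensor $v$ and a given $t\le e^{Cl}$, $\ \int_0^t\partial_v^2g\le O(pl)$.*

*Proof.* The generator $\mathcal L=\nabla g\cdot\nabla+(g/p)\Delta$ is symmetric for the measure $d\pi=g^{p-1}dw$ on $\{g>0\}$. Its Dirichlet form is $p^{-1}\int|\nabla\varphi|^2g^p\,dw$.

**Smoothing the start.** Start at any point where $g=G\ge g(w_0)$. On a ball of radius $e^{-C_1l}$ about it, we have $0.9G\le g\le1.1G$ and $|\nabla\log g|\le e^{C_1l}$, for a suitable $C_1$. In the clock $\int g\,dt$, the process has drift $\nabla\log g$ and constant noise coefficient $\sqrt{2/p}$. Stop it when this clock reaches $e^{-C_2l}$ or the process leaves the ball.

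For large $C_2$, Girsanov's theorem and Pinsker's inequality show that the stopped path is within $e^{-l}$ in total variation of the driftless one. The latter leaves the ball with probability at most $e^{-l}$. Apart from mass $2e^{-l}$, the law at the stopping time is therefore dominated by a Gaussian measure restricted to the ball. This measure $\nu$ satisfies

$$
\nu\le e^{O(Nl)}(0.9G)^{1-p}\,\pi. \tag{13}
$$

The elapsed time is at most $e^{-C_2l}/(0.9G)$. For large $C_2$, shifting the integral in Part 3 by this amount changes it by at most 1.

By Sard's theorem, choose a regular value $G'\in[0.5G,0.6G]$ of $g$. Kill the process when it leaves the smooth bounded open set $D=\{g>G'\}$.

**Part 1.** The killed semigroup is symmetric and sub-Markov, so it preserves the bound (13). Starting from $\nu$, the probability of being alive in $\{g\le0.8G\}$ at any given time is at most $e^{O(Nl)}(8/9)^{p-1}$.

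Let $\varphi$ be a fixed smooth nonnegative function of $g/G$ that equals 1 below $0.6$ and 0 above $0.8$. Then $|\mathcal L\varphi|\le e^{O(l)}$, and $\mathcal L\varphi$ vanishes where $g>0.8G$. By Dynkin's formula, the probability of being killed within time $e^{Cl}$ is at most

$$
e^{O(Nl)}(8/9)^{p-1}\le e^{-l}.
$$

Apply this bound, using the strong Markov property, at the first hitting times of the $O(l)$ levels $G=2^jg(w_0)\le|b|^{2l}$. With probability tending to 1, the process never falls below half of a level it has reached. This proves Part 1.

**Part 2.** By Itô's formula and (12), the drift of $|w_t|^2$ is

$$
4g-4a^2+2Ng/p\le6g-4a^2.
$$

For $B>0$, stop when $\int g$ reaches $B$. Then $|w_t|^2+4\int a^2+6(B-\int g)$ is a nonnegative supermartingale. It exceeds $l^2(|w_0|^2+6B)$ with probability at most $l^{-2}$. Take a union bound over the $O(l)$ relevant values $B=2^j|w_0|^2$. For each $t$, use the least such $B$ with $B\ge\int_0^tg$.

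**Part 3.** Take $G=g(w_0)$. We use the classical ground-state argument in the single direction $v$. For $\varphi$ vanishing on $\partial D$, expand

$$
0\le\int\Big(\partial_v\varphi+\frac{p\,\partial_vg}{2g}\varphi\Big)^2g^p\,dw
$$

and integrate the cross term by parts. This gives

$$
\int(\partial_v\varphi)^2g^p\,dw\ge\frac p2\int\varphi^2\,\partial_v^2g\,d\pi+\frac{p(p-2)}4\int\varphi^2(\partial_vg)^2g^{p-2}\,dw .
$$

Hence $\mathcal L+\frac12\partial_v^2g$, with Dirichlet conditions on $D$, generates a contraction semigroup on $L^2(\pi)$. The Feynman–Kac formula and (13) yield

$$
\mathbb E_\nu\Big[\exp\Big(\frac12\int_0^t\partial_v^2g\Big);\ \text{alive at }t\Big]\le e^{O(Nl)}(0.9G)^{1-p}\pi(D)\le e^{O(pl)} .
$$

Markov's inequality and the survival bound from Part 1 finish the proof. ∎

### B.3 Main Results and Their Proofs

*Proof of Theorem 2.* Take $v$ from Lemma 4. Then $ts(v)=e^{l(\delta-o(1))}$, which is much larger than $pl$. By (12) and Lemma 5(3),

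$$
\frac1t\int_0^ta\ge\frac{s(v)}{4a(v)},\qquad\text{hence}\qquad\int_0^ta^2\ge t\,e^{2l(\gamma_\theta-o(1))}.
$$

Insert this in Lemma 5(2). The term $|w_0|^2$ is negligible by the choice of $c$, and $\int_0^tg\le4t\,g(w_t)$ by Lemma 5(1). Thus $w=w_t$ satisfies

$$
g(w)\ge e^{2l(\gamma_\theta-o(1))},\qquad |w|^2\le e^{o(l)}\,t\,g(w). \tag{14}
$$

The rest of the proof uses only (14). By (11),

$$
(1-\theta)\frac{\log g(w)}{2l}\le\psi(\theta)+\theta(u_\theta+\delta)+o(1)=(1-\theta)\gamma_\theta+\theta\delta+o(1),
$$

which is the upper bound on progress. Moreover, uniformly in $\vartheta\in[0,1]$,

$$
\log V_\vartheta(\hat x)\ge(1-\vartheta)\gamma_\theta-\vartheta(u_\theta+\delta)-o(1). \tag{15}
$$

At $\vartheta=\theta$, the right side equals $\psi(\theta)-\theta\delta-o(1)$. Define

$$
\omega(\kappa)=\max\{\operatorname{dist}(y,\mathcal X_\theta):\ |y|_U=1,\ \log V_\theta(y)\ge\psi(\theta)-\kappa\}.
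$$

By compactness, $\omega$ is right-continuous, and $\omega(0)=0$. The distance bound follows. ∎

*Proof of Proposition 1.* By (12), stationarity gives $g(w)=a(w)^2+2|w|^2/t$. The second-order condition in the direction $v$ of Lemma 4 gives

$$
12a(v)a(w)\ge4s(v)-4/t\ge3s(v)
$$

for large $l$. These two facts imply (14), which is all that the proofs of Theorems 2 and 3(b) need. ∎

## C Additional Details for the Implicit Regularizer

*Proof of Theorem 3.* Let $D(x)$ be the right derivative of $\log\|x\|_\theta^2$ at $\theta=0$. For $x\in\mathcal X_0$, we have $\log\|x\|_\theta^2\ge-\psi(\theta)$, with equality at 0. Hence

$$
D(x)\ge-\psi'(0),\qquad \log\rho(x)=D(x)-\psi(0)\ge u_0. \tag{16}
$$

**Attainment and (b).** For $\kappa\ge0$, consider the compact set

$$
\mathcal Y_\kappa=\{y:\ |y|_U=1,\ \log V_\theta(y)\ge\psi(0)+\theta\psi'(0)-\kappa\ \text{ for all }\theta\in[0,1]\}.
$$

By (15), the read-outs in (b) lie in $\mathcal Y_{2\delta}$ with probability tending to 1. These nested sets are therefore nonempty. They shrink to the nonempty set $\mathcal Y_0$, which is contained in $\mathcal X_0$. By (16), it suffices to prove that $D(y)\le-\psi'(0)$ for every $y\in\mathcal Y_0$.

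For small $\theta>0$, choose $x$ attaining $V_\theta(y)$, normalized so that $|x|_U=1$ and $\langle y,Ux\rangle\ge0$. Then

$$
e^{-\psi(\theta)}\le\|x\|_\theta^2\le\langle y,Ux\rangle^2e^{-\psi(0)-\theta\psi'(0)} .
$$

In particular, $x\to y$ as $\theta\to0$.

Put $\beta=\|y\|_0=e^{-\psi(0)/2}$ and fix $\lambda>-\psi'(0)$. Then $\|x\|_\theta<\beta e^{\lambda\theta/2}$. Take an admissible function witnessing this bound and multiply it by $e^{\lambda(\zeta-\theta)/2}$. The resulting $F$ satisfies

$$
F(\theta)=x,\qquad \|F\|_0\le\beta\ \text{ on the left edge},\qquad |F|\le\beta e^{\lambda/2}\ \text{ on the right edge}.
$$

We translate $F$ so that it passes through $y$. Let $\mathbb E$ denote the mean under harmonic measure at $\theta$, and put $Z=F-x$. Then $\mathbb EZ=0$, and $Z$ is bounded uniformly in $\theta$. On the left edge, $|F|_U\le1$ by the definition of $\psi(0)$. Therefore

$$
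\mathbb E|Z|_U^2=\mathbb E|F|_U^2-1=O(\theta).
$$

The function $q(Z)=\|y+Z\|_0^4-\|x+Z\|_0^4$ is a polynomial in the real coordinates of $Z$, with coefficients $O(|x-y|)=o(1)$. Also $q(0)\le0$, because $y\in\mathcal X_0$. Taylor expansion gives $\mathbb Eq(Z)\le o(\theta)$. The right edge contributes only $o(\theta)$ in absolute value to this mean. It follows that

$$
\mathbb E_0\|y+Z\|_0^4\le\beta^4+o(\theta),\qquad \mathbb E_1|y+Z|\le\beta e^{\lambda/2}+o(1).
$$

Applying (I3) to $y+Z$ gives $\log\|y\|_\theta^2\le\log\beta^2+\lambda\theta+o(\theta)$. Thus $D(y)\le\lambda$. Letting $\lambda$ decrease to $-\psi'(0)$ proves attainment, the identity $u_0=\log\rho_{\min}$, and (b).

**The rest of (a).** Let $t\le\bar t=e^{l(u_0-\delta)}$. We may assume $g(w_t)\ge e^{2l(\psi(0)-1)}$. The choice of $c$ then gives $|w_0|^2\le\bar t\,g(w_t)$, so Lemma 5 yields $|w_t|^2\le e^{o(l)}\bar t\,g(w_t)$. By (11), for each $\theta$,

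$$
(1-\theta)\frac{\log g(w_t)}{2l}\le\psi(\theta)+\theta u_0-\theta\delta+o(1).
$$

As $\theta\to0$, we have $\psi(\theta)+\theta u_0=(1-\theta)\psi(0)+o(\theta)$. A sufficiently small fixed $\theta>0$ proves the claim.

**Part (c).** Convexity in (I2) gives $D(x)\le\log(|x|^2/\|x\|_0^2)$. This is the upper bound, since $|x|^2=\operatorname{tr}M(x)$.

For the lower bound, put $P=e^{-\psi(0)}U$, so that $\langle v,Pv\rangle\le\|v\|_0^2$ for every $v$. The three-lines theorem applied to $P^{(1-\zeta)/2}F(\zeta)$ gives

$$
\|x\|_\theta^2\ge\langle x,P^{1-\theta}x\rangle .
$$

Equality holds at $\theta=0$ for $x\in\mathcal X_0$. Differentiating there gives $\log\rho(x)\ge-\langle x,(U\log U)x\rangle$, as required.

Finally, suppose $U$ commutes with every $A_i$. Then $U^{it}$ preserves both endpoint norms. Applying (I3) to $F(\zeta)=U^{(\zeta-\theta)/2}x$ gives

$$
\log\|x\|_\theta^2\le(1-\theta)\log\|U^{-\theta/2}x\|_0^2+\theta\log|U^{(1-\theta)/2}x|^2,
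$$

with equality at $\theta=0$. Since $x$ maximizes $|\cdot|_U/\|\cdot\|_0$, the logarithms of these two norms have the same differential at $x$. Differentiating at 0 therefore gives $\log\rho(x)\le-\langle x,(U\log U)x\rangle$, which proves equality. ∎
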